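# Spectrally Balanced Switchback Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-unit switchback experiment assigns the same $N$ units in each of $T$ periods, so outcomes already observed can guide later assignments. Existing designs of this kind balance variables that the experimenter must name in advance. We show that the design can learn what to balance, and we determine the price of learning.

We construct a polynomial-time design under which the unadjusted Horvitz–Thompson estimator is unbiased. For every bounded array of potential outcomes, its variance is at most that of an oracle that balances the best $r$ covariates, observed or not, plus an excess term. The minimax excess is of exact order $r\{N\log(eT/r)+T\}/(NT)^2$ for all $N$, $T$ and $r\le\min(N,T)$. We assume no outcome model, stationarity or homogeneity of treatment effects.

On panels of rank $r$, the root mean squared error falls from order $(NT)^{-1/2}$ to $\sqrt{r(N+T)}/(NT)$ up to a logarithmic factor, and no design and estimator can beat the latter rate. We extend the guarantee to lagged outcomes, observed covariates and carryover of any fixed order.

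## 1 Introduction

Platforms that experiment on cities or regions usually have few units, and they compensate by reassigning those units over many periods. The outcomes of such units move together. They share seasonal patterns and demand shocks, with strengths that depend on traits the experimenter rarely measures. Chance imbalance in these traits can be the main source of estimation error.

Zeng et al. (2026) proposed using the experiment's own history to reduce this error. Their sequentially rerandomized switchback design (SRSB) redraws each period's assignment until a chosen list of lagged outcomes and covariates is balanced. They establish unbiasedness and asymptotic normality, and leave the list to the experimenter.

The choice of list matters. Balancing the last $d$ outcomes can give no gain on a panel of rank $d+1$ (Theorem 2(c) below). In their simulations, the gain also shrinks as the treatment effect grows, because earlier assignments contaminate the lagged outcomes. This leaves a basic question: how much variance can adaptation remove when nobody knows what is prognostic?

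To answer it, we introduce the *Spectrally Balanced Switchback* (SBS) design. In each period, SBS balances the principal components of all past outcomes whose eigenvalues exceed a soft, rising threshold.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the $N\times T$ matrix that averages the treated and control potential outcomes. Independent coin flips give variance $4\sum_j\sigma_j^2/(NT)^2$. For outcomes in $[-1,1]$, we prove that SBS gives

$$
\operatorname{Var}(\hat\tau)\le\frac{4}{(NT)^2}\Big[\sum_j\min\{\sigma_j^2,\ 6N\log T+4T\}+4N\Big].
$$

A strong latent factor has $\sigma_j^2$ of order $NT$, so the design removes nearly all of its contribution when $N$ and $T$ are large. The remaining terms keep the constant one. The potential outcomes are fixed and arbitrary, and the bound holds in finite samples. We prove a matching lower bound, and then extend the design to covariates and to carryover.

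Our work draws on two literatures: covariate balance and online learning. Rerandomization (Morgan and Rubin, 2012; Li et al., 2018) and the Gram–Schmidt walk (Harshaw et al., 2024) remove the variance explained by given covariates. Cytrynbaum (2026) develops a minimax theory of excess variance in that setting. Our assignment step rests on a sign inequality of Jiang et al. (2026), which is closely related to a theorem of Ball and Prodromou (2009).

Our learning step is a form of online principal component analysis (Warmuth and Kuzmin, 2008; Nie et al., 2016). Standard methods keep the number of components fixed, and in our scaling their worst-case regret is of order $N\sqrt{rT}$. We let the number vary and charge for each component used. The main technical step is a rank-one trace inequality that then reduces the cost of learning to order $rN\log T$.

Apart from SRSB, the closest work is on adaptive Neyman allocation (Dai et al., 2023; Chen et al., 2025). It also compares an adaptive design with an oracle for fixed potential outcomes. It learns assignment probabilities for units that arrive one at a time, whereas we keep the probabilities at one half and learn correlations across units.

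Other work learns from outcomes in different ways. Husar and Volfovsky (2026) learn which measurable covariates to balance across independent batches. Synthetic control designs (Abadie and Zhao, 2021; Doudchenko et al., 2021) use pre-experiment outcomes to choose a single assignment, and Chen (2023) analyzes the synthetic control estimator through online regression. To our knowledge, no earlier design competes with unobserved covariates for arbitrary potential outcomes.

Section 2 gives the setup. Section 3 presents the design, its variance bound and the lower bounds in the absence of carryover. Section 4 treats carryover, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Setup & Assumptions

### 2.1 Multi-unit Switchback Experiments

We use the finite-population framework of Zeng et al. (2026). In period $t\in[T]$, unit $i\in[N]$ receives a treatment $W_{i,t}\in\{0,1\}$ and then reveals an outcome $Y_{i,t}$. Put $Z_{i,t}=2W_{i,t}-1$, and let $Z_t,Y_t\in\mathbb R^N$ collect these quantities across units. Potential outcomes are fixed, and all randomness comes from the design.

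**Assumption 1 (No anticipation or spillover).** The outcome $Y_{i,t}$ depends on the assignments only through $W_{i,1},\dots,W_{i,t}$.

**Assumption 2 (Bounded outcomes).** All potential outcomes lie in $[-1,1]$.

**Assumption 3 (Carryover of order $m$).** For $t>m$, the outcome $Y_{i,t}$ depends only on $W_{i,t-m},\dots,W_{i,t}$.

Assumptions 1 and 2 hold throughout. Any known range can be rescaled to $[-1,1]$. Section 3 takes $m=0$, and Section 4 allows any $m<T$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order. All projectors are orthogonal. Running times are measured in real arithmetic, with eigendecomposition treated as a polynomial-time operation.

### 2.2 Fair Sequential Designs

A sequential design chooses $Z_t$ using the observed past and independent auxiliary randomization. Let $\mathcal F_t$ be generated by all assignments and auxiliary draws through period $t$. It is trivial for $t\le0$. A quantity indexed by $t$ is *predictable* if it is computed from the information available before period $t$ is assigned.

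**Definition 1.** A sequential design is *fair* if $\mathbb E[Z_t\mid\mathcal F_{t-1}]=0$ for every $t$.

Independent coin flips, period-by-period complete randomization and both versions of SRSB are fair. Fairness has a useful consequence. For each fixed unit $i$, conditionally on $\mathcal F_t$, the signs $Z_{i,t+1},\dots,Z_{i,T}$ are independent and uniform. A fair design therefore changes only how the units are coupled.

## 3 SBS Without Carryover Effects

Let $m=0$, and define the vectors

$$
y_t=\tfrac12\{Y_t(1)+Y_t(0)\},\qquad \delta_t=\tfrac12\{Y_t(1)-Y_t(0)\}.
$$

The observed outcome is $Y_t=y_t+Z_t\circ\delta_t$. Let $y$ be the $N\times T$ matrix with columns $y_t$. The estimand and the Horvitz–Thompson estimator are

$$
\bar\tau=\frac1{NT}\sum_{i,t}\{Y_{i,t}(1)-Y_{i,t}(0)\},\qquad
\hat\tau=\frac2{NT}\sum_tZ_t^\top Y_t .
$$

When half the units are treated in each period, $\hat\tau$ is the average difference in means used with SRSB. Its error is $2\sum_tZ_t^\top y_t/(NT)$. Under a fair design the summands are martingale differences, so $\hat\tau$ is unbiased and

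$$
V:=\frac{(NT)^2}{4}\operatorname{Var}(\hat\tau)=\sum_{t=1}^T\mathbb E(Z_t^\top y_t)^2. \tag{1}
$$

Independent coin flips give $V=\|y\|_F^2$. For large $N$, tight rerandomization on a few covariates replaces each $y_t$ in this formula by its least-squares residual (Li et al., 2018). Our benchmark is the result of doing so with the best $r$ covariates:

$$
O_r(y)=\min_{L\in\mathbb R^{N\times r}}\sum_t\min_{\beta_t\in\mathbb R^r}\|y_t-L\beta_t\|^2=\sum_{j>r}\sigma_j^2(y).
$$

The oracle chooses $L$ knowing all potential outcomes, and the coefficients may change arbitrarily between periods.

This benchmark also covers designs that are not built from covariates. Suppose a mean-zero design with covariance $X\preceq(1+\epsilon)I$, $0\le\epsilon\le1$, is repeated independently in every period. Then $X/(1+\epsilon)$ lies between $0$ and $I$ and has trace at least $N-\epsilon N$. By Ky Fan's principle, its value $V=\operatorname{tr}(Xyy^\top)$ is at least $O_{\lceil\epsilon N\rceil}(y)$, even if $X$ is chosen in hindsight.

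### 3.1 Spectral Balancing

The design has an assignment step and a learning step. The assignment step takes a symmetric matrix $0\preceq G\preceq I$. Its eigenvectors are the variables to balance, and its eigenvalues say how fully to balance each one.

**Lemma 1.** *For every $0\preceq G\preceq I$ there is a distribution $\mathcal D(G)$ on $\{-1,1\}^N$, which can be sampled in time polynomial in $N$ and $T$, with the following properties. If $Z\sim\mathcal D(G)$, then $\mathbb EZ=0$, and for every positive semidefinite $M$,*

$$
\mathbb E[Z^\top MZ]\le\operatorname{tr}\{(I-G)M\}+\Big(\operatorname{tr}G+\frac N{2T}\Big)\max_iM_{ii}. \tag{2}
$$

This is a sampling form of the inequality of Jiang et al. (2026). Up to a small error, the distribution has $\operatorname{Cov}(Z_i,Z_j)=-G_{ij}$ for $i\ne j$. Taking $M=y_ty_t^\top$ shows that balancing saves $y_t^\top Gy_t$ and costs about $\operatorname{tr}G$. The learning step trades these two terms.

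**Definition 2 (Spectral weights).** Fix $b>0$, $\gamma\ge0$ and $\rho\in[1,T]$. Set

$$
a=4Nb^2,\qquad\theta_t=a\log(T/\rho)+2\gamma t .
$$

Given inputs $\xi_1,\dots,\xi_{t-1}\in\mathbb R^N$, let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $A_{t-1}=\sum_{s<t}\xi_s\xi_s^\top$. The *spectral weight matrix* is

$$
G_t=\sum_{j:\lambda_j>0}\min\big\{1,\ e^{(\lambda_j-\theta_t)/a}\big\}\,v_jv_j^\top .
$$

Here $b$ is the scale of the inputs and $\gamma$ is the charge per balanced direction. The parameter $\rho$ is an optional guess at the number of factors, with default value $1$.

**Algorithm 1 (SBS).** For $t=1,\dots,T$:

1. Compute $G_t$ from the inputs $Y_1,\dots,Y_{t-1}$, with $b=1$ and $\gamma=2$.
2. Draw $Z_t\sim\mathcal D(G_t)$.
3. Treat the units with $Z_{i,t}=1$ and observe $Y_t$.

### 3.2 Variance and Optimality

**Theorem 1.** *SBS is fair, so $\hat\tau$ is unbiased. For all $N$, $T$ and $\rho\in[1,T]$, and all potential outcomes,*

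$$
V\le\sum_j\min\big\{\sigma_j^2(y),\ 6N\log(T/\rho)+4T\big\}+4\rho N .
$$

*In particular, with $\rho=1$ and simultaneously for all $r\ge0$,*

$$
V\le O_r(y)+r(6N\log T+4T)+4N .
$$

The case $r=0$ shows that SBS is never worse than independent coin flips by more than $4N$. This is the worst-case contribution of four periods of coin flips.

The bound does not involve $\delta_t$, although the design observes only $y_t+Z_t\circ\delta_t$. By (2), the contamination has expected squared length $O(k)$ along any $k$ directions being balanced, apart from the small sampling error. This is the same order as the cost of balancing them, and the term $4t$ in the threshold pays for both.

To state the lower bounds, define the minimax excess variance

$$
\mathcal R(N,T,r)=\inf_{\text{fair designs}}\ \sup_{\text{potential outcomes}}\{V-O_r(y)\}.
$$

**Theorem 2.** *Let $1\le r\le\min(N,T)$.*

*(a) The minimax excess satisfies*

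$$
\tfrac16\,r\{N\log(eT/r)+T\}\ \le\ \mathcal R(N,T,r)\ \le\ 6\,r\{N\log(eT/r)+T\}.
$$

*SBS with $\rho=r$ attains the upper bound. The lower bound holds even when all treatment effects are zero.*

*(b) For every sequential design, fair or not, and every estimator $\tilde\tau$, there are potential outcomes with $\operatorname{rank}(y)\le r$ and*

$$
\mathbb E(\tilde\tau-\bar\tau)^2\ge\frac{r\max(N,T)}{(NT)^2}.
$$

*(c) If a design does not use outcomes, then $\mathbb E(\hat\tau-\bar\tau)^2\ge4/(NT)$ for some panel of rank one. If a design is fair and the law of $Z_t$ given $\mathcal F_{t-1}$ depends only on $t$ and $Y_{t-d},\dots,Y_{t-1}$, the same bound holds for some panel of rank at most $d+1$.*

By part (a), a fair design can match the oracle up to $o(NT)$ if and only if $r=o(\min(N,T))$. The two terms of the rate have different sources. The term $rN\log(eT/r)$ is the cost of learning $rN$ loadings sequentially. The term $rT$ remains even when the outcomes are pure noise. The default $\rho=1$ attains the optimal order simultaneously for all $r\le\sqrt T$.

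Parts (b) and (c) show that adaptation changes the rate of convergence of $\hat\tau$. Take $N=T$ and panels of bounded rank. Designs that ignore outcomes, and SRSB with fewer lags than the rank, have worst-case root mean squared error of order at least $N^{-1}$. SBS achieves $N^{-3/2}\sqrt{\log N}$, and no procedure beats $N^{-3/2}$.

### 3.3 Covariates and Lagged Outcomes

Lagged outcomes can be prognostic in ways that are not low rank, for example through autoregressive noise. We now combine SBS with variables supplied by the experimenter, and let the design choose among several candidate lists.

A *specification* $k\in[K]$ consists of predictable forecasts $f_t^k\in[-1,1]^N$ and predictable balancing variables $H_t^k\in\mathbb R^{N\times d}$. Either may be zero. Let $\Pi_t^k$ project onto the orthogonal complement of the columns of $H_t^k$, and define

$$
R_t^k=\Pi_t^k(y_t-f_t^k),\qquad\Omega_k=\sum_t\mathbb E\big[R_t^k(R_t^k)^\top\big].
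$$

The expectation is under the design being run, since lagged outcomes depend on earlier assignments.

**Theorem 3.** *For any $K$ specifications there is a fair design, with running time polynomial in $N$, $T$, $d$ and $K$, such that for all potential outcomes*

$$
V\le\min_{k\in[K]}\sum_j\min\{\lambda_j(\Omega_k),\ 24N\log T+8T\}+4(d+1)T+2N\log K+15N .
$$

With $f_t^k=0$, the quantity $\operatorname{tr}\Omega_k$ is the residual variance that SRSB aims for when it balances $H_t^k$. Theorem 3 attains this target for the best list, up to the additive terms, and also removes the strong factors left in the residuals. Including the empty specification retains Theorem 1, with larger constants in the excess.

As an example, consider forecasts $\sum_{l=1}^p\beta_lY_{t-l}$ with $\|\beta\|_1\le1$, where $Y_t=0$ for $t\le0$. The $\ell_1$ unit ball has a $1/T$-net with at most $(3T)^p$ points. Rounding $\beta$ to the net changes a total squared residual by at most $4N$. With one specification per point and $d=0$, Theorem 3 gives

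$$
V\le\min_{\|\beta\|_1\le1}\ \min_{\operatorname{rank}P=r}\ \sum_t\mathbb E\Big\|(I-P)\Big(y_t-\sum_l\beta_lY_{t-l}\Big)\Big\|^2+O\big((r+p)N\log(eT)+rT\big)
$$

for all $r\ge1$, where $P$ ranges over projectors. The design thus competes with the best model in this class that combines latent factors and autoregression. The semi-synthetic study of Zeng et al. (2026) combines these two features.

## 4 Carryover Effects

Now let Assumption 3 hold with $1\le m<T$. For $t>m$, let $y_t^+$ and $y_t^-$ be the outcome vectors after $m+1$ consecutive periods of treatment and of control. The estimand is

$$
\bar\tau=\frac1{N(T-m)}\sum_{t>m}\sum_i(y_{i,t}^+-y_{i,t}^-).
$$

We use the Horvitz–Thompson estimator based on units that stay in one arm (see Bojinov et al., 2023):

$$
\hat\tau=\frac1{N(T-m)}\sum_{t>m}\sum_i\psi_{i,t},\qquad
\psi_{i,t}=Y_{i,t}\Big\{\prod_{l=0}^m(1+Z_{i,t-l})-\prod_{l=0}^m(1-Z_{i,t-l})\Big\}.
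$$

For $m=1$, this is the estimator used with blocked SRSB.

### 4.1 Blocked SBS Design

An assignment now affects several terms of the estimator, so we first identify what it should balance. For a period $s$ and a set of lags $J\subseteq[m]$, let $\chi_s^J$ be the entrywise product of the vectors $Z_{s-l}$, $l\in J$. We take $Z_u$ to be the all-ones vector for $u\le0$, and $\max\emptyset=0$. Define

$$
\mathcal T(s,J)=\{t:\ m<t\le T,\ \ s\le t\le s+m-\max J\},\qquad
c_s^J=\sum_{t\in\mathcal T(s,J)}\big\{y_t^++(-1)^{|J|}y_t^-\big\}.
$$

In particular $c_s^J=0$ if $s\le\max J$. Let $c^J$ be the $N\times T$ matrix with columns $c_s^J$.

We have $\psi_{i,t}=y_{i,t}^+\prod_l(1+Z_{i,t-l})-y_{i,t}^-\prod_l(1-Z_{i,t-l})$. Expanding the products and grouping monomials by their latest period gives

$$
N(T-m)(\hat\tau-\bar\tau)=\sum_{s=1}^TZ_s^\top D_s,\qquad D_s=\sum_{J\subseteq[m]}\chi_s^J\circ c_s^J. \tag{3}
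$$

Since $D_s$ is $\mathcal F_{s-1}$-measurable, this is a sum of martingale differences under every fair design. Under independent coin flips its variance is $\sum_J\|c^J\|_F^2$.

The $2^m$ matrices $c^J$ take the place of $y$. For $m=1$ there are two: one holds outcome levels summed over adjacent periods, and the other holds treatment effects. We learn their factors from the inputs

$$
\xi_s^J=Z_s\circ\chi_s^J\circ\sum_{t\in\mathcal T(s,J)}\psi_t ,
$$

which are known by the end of period $s+m$. Their entries are bounded in absolute value by $b_m=(m+1)2^{m+1}$.

**Algorithm 2 (Blocked SBS).** For $s=1,\dots,T$:

1. For each $J\subseteq[m]$, take the subsequence of inputs $\xi_u^J$ with $1\le u<s$ and $u\equiv s\pmod{2m+1}$. Compute its spectral weight matrix $G_s^J$, with $b=b_m$, $\gamma=2b_m^3$ and $\rho=1$. The index $t$ in Definition 2 counts positions within the subsequence.
2. Draw $U_s$ uniformly from $(0,1)$. Let $P_s^J$ project onto the eigenvectors of $G_s^J$ whose eigenvalues exceed $U_s$.
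3. Let $Q_s$ project onto the span of all vectors $\chi_s^J\circ v$ with $J\subseteq[m]$ and $v$ in the range of $P_s^J$.
4. Draw $Z_s\sim\mathcal D(Q_s)$, implement it and observe $Y_s$.

Balancing $\chi_s^J\circ v$ for every $J$ amounts to balancing $v$ within each block of units that share their last $m$ assignments. Step 3 therefore extends the blocking idea of Zeng et al. (2026), while keeping only the contrasts between blocks that have proved useful.

### 4.2 Variance

**Theorem 4.** *Under Assumption 3, blocked SBS is fair, $\hat\tau$ is unbiased, and*

$$
N^2(T-m)^2\operatorname{Var}(\hat\tau)\le\sum_{J\subseteq[m]}\Big[\sum_j\min\big\{\sigma_j^2(c^J),\ b_m^3(6N\log T+4T)\big\}+4b_m^3N\Big].
$$

Again the coin-flip variance is truncated term by term, with leading constant one. If all the vectors $y_t^\pm$ lie in a common $r$-dimensional subspace, every $c^J$ has rank at most $r$. For fixed $m$, the variance is then $O\{r(N\log T+T)/(NT)^2\}$. This is optimal up to the logarithm, by the argument for Theorem 2(b) applied to periods $m+1,\dots,T$.

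The result also tolerates a small amount of longer carryover. Suppose that, on every assignment path, each outcome with $t>m$ is within $\varepsilon$ of the corresponding outcome in an array $Y^\circ$ satisfying Assumptions 1–3. Let $\bar\tau$ compare always treating with never treating, and let $B^\circ$ be the right side of Theorem 4 for $Y^\circ$. Then

$$
\{\mathbb E(\hat\tau-\bar\tau)^2\}^{1/2}\le\frac{(B^\circ+2^{m+1}b_m^2\varepsilon NT)^{1/2}}{N(T-m)}+(2^{m+1}+2)\varepsilon. \tag{4}
$$

For $\varepsilon\le1/(NT)$, the order of the bound is unchanged. When carryover decays geometrically, merging $O(\log(NT))$ consecutive periods into one achieves this with $m=1$.

## 5 Discussion

A multi-unit switchback experiment does not need to be told which variables are prognostic. By adapting only the correlations between assignments, it can match the best $r$ covariates in hindsight whenever $r$ is small relative to both $N$ and $T$. Theorem 2 gives the exact order of the cost for fair designs without carryover.

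Several limitations remain.

- The constants are not optimized. They are conservative for short panels and grow exponentially in the carryover order. The sampler in Lemma 1 is polynomial but slow, and we report no simulations.
- The logarithm in the lower bound is proved for fair designs with the unadjusted estimator. We do not claim that it is needed by estimators that adjust after the experiment.
- We do not prove a central limit theorem; see Li and Zhao (2026) for general design-based conditions. Without carryover, the exact randomization test of Zeng et al. (2026) applies to SBS, because the design can be re-simulated under a sharp null.

Allowing spillovers across units is another natural next step.

## Appendix A: Proof of Theorem 1

The proof uses the following deterministic bound, proved in Appendix F.

**Lemma 2.** *Let $n\le T$, and let $\xi_1,\dots,\xi_n$ satisfy $\|\xi_t\|^2\le Nb^2$. Let $G_1,\dots,G_n$ be their spectral weight matrices. For every projector $P$ of rank $r$,*

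$$
\sum_{t=1}^n\big\{\xi_t^\top(P-G_t)\xi_t+\gamma\operatorname{tr}G_t\big\}\le r\{6Nb^2\log(T/\rho)+2\gamma n\}+\tfrac72\rho Nb^2 .
$$

**Step 1: A bound for one period.** Let $0\preceq G_t\preceq I$ be any predictable matrix, and draw $Z_t\sim\mathcal D(G_t)$. The design is fair by Lemma 1. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and put

$$
\Delta=\operatorname{diag}(\delta_t),\qquad M=y_ty_t^\top+\Delta G_t\Delta .
$$

Then $M\succeq0$ and

$$
M_{ii}\le y_{i,t}^2+\delta_{i,t}^2=\tfrac12\{Y_{i,t}(1)^2+Y_{i,t}(0)^2\}\le1 .
$$

Also $\operatorname{tr}\{(I-G_t)\Delta G_t\Delta\}\le\operatorname{tr}(\Delta G_t\Delta)\le\operatorname{tr}G_t$. Since $Y_t=y_t+\Delta Z_t$ and $\mathbb E_tZ_t=0$, inequality (2) gives

$$
\mathbb E_t\big[(Z_t^\top y_t)^2+Y_t^\top G_tY_t\big]
=y_t^\top G_ty_t+\mathbb E_t[Z_t^\top MZ_t]
\le\|y_t\|^2+2\operatorname{tr}G_t+\frac N{2T}.
$$

Because $\mathbb E_t\|Y_t\|^2=\|y_t\|^2+\|\delta_t\|^2$, this is equivalent to

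$$
\mathbb E_t(Z_t^\top y_t)^2\le\mathbb E_t[Y_t^\top(I-G_t)Y_t]+2\operatorname{tr}G_t-\|\delta_t\|^2+\frac N{2T}. \tag{5}
$$

**Step 2: Summing over periods.** Put $\Lambda=6N\log(T/\rho)+4T$, and fix a deterministic projector $P$ of rank $r$. On every sample path, Lemma 2 with $b=1$ and $\gamma=2$ gives

$$
\sum_t\{Y_t^\top(I-G_t)Y_t+2\operatorname{tr}G_t\}\le\sum_t\|(I-P)Y_t\|^2+r\Lambda+\tfrac72\rho N .
$$

By fairness,

$$
\mathbb E\|(I-P)Y_t\|^2=\|(I-P)y_t\|^2+\mathbb E\|(I-P)(Z_t\circ\delta_t)\|^2\le\|(I-P)y_t\|^2+\|\delta_t\|^2 .
$$

Combining these bounds with (1) and (5), the terms $\|\delta_t\|^2$ cancel and

$$
V\le\|(I-P)y\|_F^2+r\Lambda+4\rho N .
$$

To finish, let $P$ project onto the left singular vectors of $y$ with $\sigma_j^2(y)>\Lambda$. ∎

## Appendix B: Proof of Theorem 2

Each lower bound averages over randomly generated potential outcomes. A bound on the average implies the same bound for some fixed array.

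**Part (a).** The upper bound is Theorem 1 with $\rho=r$. For the lower bound, set all treatment effects to zero and use two constructions.

First, let the entries of $y$ be independent uniform signs. Then $y_t$ is independent of $Z_t$, so the average of $V$ is $NT$. The matrix that keeps the first $r$ rows of $y$ and sets the rest to zero has rank at most $r$. Hence $O_r(y)\le(N-r)T$, and

$$
\mathcal R(N,T,r)\ge rT. \tag{6}
$$

Second, form $r$ blocks of $\ell=\lfloor T/r\rfloor$ consecutive periods, and set outcomes in any remaining periods to zero. Independently for each unit and block, draw $\mu$ uniformly from $[-1,1]$. Given $\mu$, let the unit's outcomes in that block be independent signs with mean $\mu$.

Let $S_n$ be the sum of the first $n$ of these signs. Then $\mathbb ES_n^2=n(n+2)/3$. By Laplace's rule of succession, the next sign has conditional mean $S_n/(n+2)$. Its expected conditional variance is therefore

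$$
1-\frac n{3(n+2)}=\frac23+\frac2{3(n+2)} .
$$

Given the earlier outcomes and $Z_t$, the coordinates of $y_t$ are independent. So the average of $(Z_t^\top y_t)^2$ is at least the sum of their expected conditional variances. Write $h_n=\sum_{j\le n}1/j$. By (1), the average of $V$ is at least

$$
\tfrac23rN(\ell+h_{\ell+1}-1).
$$

The matrix of unit-by-block sample means has rank at most $r$. So the average of $O_r(y)$ is at most

$$
rN(\ell-\mathbb ES_\ell^2/\ell)=\tfrac23rN(\ell-1).
$$

Since $h_{\ell+1}\ge\max\{1,\log(T/r)\}\ge\frac12\log(eT/r)$, subtraction gives

$$
\mathcal R(N,T,r)\ge\tfrac23rNh_{\ell+1}\ge\tfrac13rN\log(eT/r). \tag{7}
$$

Averaging (6) and (7) proves the lower bound.

**Part (b).** Select $r$ rows of the panel if $T\ge N$, and $r$ columns otherwise. In each of these $r\max(N,T)$ cells, let the two potential outcomes be uniform signs, all independent. Set every other potential outcome to zero. Then $y$ has rank at most $r$.

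Exactly one potential outcome in each cell is observed. The likelihood of the data does not depend on the others, so given the data they remain independent uniform signs. The conditional variance of $\bar\tau$ is thus $r\max(N,T)/(NT)^2$. This bounds the average squared error of every estimator from below.

**Part (c).** Set all effects to zero. If the design does not use outcomes, take $y_{i,t}=u_iw_t$, where all $u_i$ and $w_t$ are independent uniform signs. For each fixed assignment, the average of $(\sum_{i,t}Z_{i,t}u_iw_t)^2$ is $NT$.

For the second claim, let $y_t$ cycle through $d+1$ independent uniform sign vectors. The law of $Z_t$ depends only on vectors that are independent of $y_t$. By (1), the average of $V$ is $NT$. ∎

## Appendix C: Proof of Theorem 3

We run one learner per specification and combine them by exponential weighting (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

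**Step 1: The design.** Let $G_t^k$ be the spectral weight matrix of the inputs

$$
\xi_s^k=\Pi_s^k(Y_s-f_s^k),\qquad s<t,
$$

with $b=2$, $\gamma=4$ and $\rho=1$. Let $E_t^k$ be the span of $f_t^k$ and the columns of $H_t^k$. Define a symmetric matrix $X_t^k$ by

$$
v^\top X_t^kv=\min_{h\in E_t^k}(v-h)^\top(I-G_t^k)(v-h).
$$

Explicitly, $X_t^k=S(I-Q)S$, where $S=(I-G_t^k)^{1/2}$ and $Q$ projects onto $SE_t^k$. So $0\preceq X_t^k\preceq I$. Since $Q$ has rank at most $d+1$ and $Y_t-\xi_t^k\in E_t^k$,

$$
\operatorname{tr}(I-X_t^k)\le\operatorname{tr}G_t^k+d+1,\qquad
\|X_t^kY_t\|^2\le Y_t^\top X_t^kY_t\le(\xi_t^k)^\top(I-G_t^k)\xi_t^k. \tag{8}
$$

Put $\eta=1/(2N)$, and define the charges and cumulative losses

$$
\kappa_t^k=4\operatorname{tr}(I-X_t^k),\qquad L_t^k=\sum_{s\le t}\big(\kappa_s^k+\|X_s^kY_s\|^2\big).
$$

Let $w_t^k$ be probabilities proportional to $\exp\{-\eta(L_{t-1}^k+\kappa_t^k)\}$. They are predictable. The design draws $Z_t\sim\mathcal D(G_t)$, where

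$$
\bar X_t=\sum_kw_t^kX_t^k,\qquad G_t=I-\bar X_t^2 .
$$

It is fair by Lemma 1.

**Step 2: Comparison with one specification.** Let $\Psi_t=-\eta^{-1}\log(K^{-1}\sum_ke^{-\eta L_t^k})$. By the definition of the weights,

$$
\Psi_t-\Psi_{t-1}=\frac1\eta\log\sum_kw_t^ke^{\eta\kappa_t^k}-\frac1\eta\log\sum_kw_t^ke^{-\eta\|X_t^kY_t\|^2}.
$$

The function $v\mapsto e^{-\eta\|v\|^2}$ is concave on the ball $\|v\|^2\le N$, which contains every $X_t^kY_t$. Applying Jensen's inequality to each term gives

$$
\Psi_t-\Psi_{t-1}\ge4\operatorname{tr}(I-\bar X_t)+\|\bar X_tY_t\|^2\ge2\operatorname{tr}G_t+Y_t^\top(I-G_t)Y_t .
$$

The last step uses $G_t\preceq2(I-\bar X_t)$.

We have $\Psi_0=0$ and $\Psi_T\le L_T^k+2N\log K$ for every $k$. By (8) and Lemma 2, for every projector $P$ of rank $r$,

$$
L_T^k\le\sum_t\|(I-P)\xi_t^k\|^2+r(24N\log T+8T)+14N+4(d+1)T .
$$

**Step 3: Expectations.** We have $\xi_t^k=R_t^k+\Pi_t^k(Z_t\circ\delta_t)$, where $R_t^k$ and $\Pi_t^k$ are $\mathcal F_{t-1}$-measurable. So for deterministic $P$,

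$$
\mathbb E\|(I-P)\xi_t^k\|^2\le\mathbb E\|(I-P)R_t^k\|^2+\|\delta_t\|^2 .
$$

Summing (5) over $t$ and using Step 2 gives

$$
V\le\operatorname{tr}\{(I-P)\Omega_k\}+r(24N\log T+8T)+4(d+1)T+2N\log K+15N .
$$

Let $P$ project onto the eigenvectors of $\Omega_k$ with eigenvalue above $24N\log T+8T$, and minimize over $k$. ∎

## Appendix D: Proof of Theorem 4

The design is fair by Lemma 1. By (3), $\hat\tau$ is unbiased and the scaled variance equals $\sum_s\mathbb E(Z_s^\top D_s)^2$.

Write $b=b_m$ and $g_s=\sum_J\mathbb E\operatorname{tr}G_s^J$. The most recent input to $G_s^J$ is $\xi_{s-2m-1}^J$, so $G_s^J$ is $\mathcal F_{s-m-1}$-measurable. Averaging $P_s^J$ over $U_s$ gives $G_s^J$, and hence $\mathbb E\operatorname{tr}Q_s\le g_s$.

**Step 1: The variance of one increment.** The entries of $D_s$ are at most $2^m\cdot2(m+1)=b$ in absolute value. Apply (2) conditionally on $\mathcal F_{s-1}$ and $U_s$ to get

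$$
\mathbb E(Z_s^\top D_s)^2\le\mathbb E\|(I-Q_s)D_s\|^2+b^2\Big(g_s+\frac N{2T}\Big).
$$

The vector $\sum_J\chi_s^J\circ(P_s^Jc_s^J)$ lies in the range of $Q_s$. Therefore

$$
\|(I-Q_s)D_s\|^2\le\Big\|\sum_J\chi_s^J\circ\{(I-P_s^J)c_s^J\}\Big\|^2 .
$$

Condition on $\mathcal F_{s-m-1}$ and $U_s$, which fixes every $P_s^J$. For each unit, the assignments in periods $\max(1,s-m),\dots,s-1$ are still independent uniform signs. Only sets $J$ with $\max J<s$ contribute, and their products $\chi_{i,s}^J$ are orthonormal. The cross terms thus have mean zero, and

$$
\mathbb E(Z_s^\top D_s)^2\le\sum_J\mathbb E\big[(c_s^J)^\top(I-G_s^J)c_s^J\big]+b^2\Big(g_s+\frac N{2T}\Big). \tag{9}
$$

**Step 2: Noise in the inputs.** Fix $s$ and $J$, and abbreviate $\xi_s^J$, $c_s^J$ and $G_s^J$ to $\xi$, $c$ and $G$. The entry $\xi_i$ is a function of the signs $Z_{i,u}$ with $u\in[T]$ and $|u-s|\le m$. It is bounded by $b$. The expansion used for (3) shows that its mean is $c_i$.

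Revealing these signs one at a time gives

$$
\xi=c+\sum_{u\in[T]:\,|u-s|\le m}Z_u\circ e_u,\qquad e_{i,u}=\mathbb E[Z_{i,u}\xi_i\mid Z_{i,1},\dots,Z_{i,u-1}].
$$

Each $e_u$ is $\mathcal F_{u-1}$-measurable, with entries bounded by $b$. The matrix $G$ is also $\mathcal F_{u-1}$-measurable for every $u$ in the sum. By fairness, the cross terms in $\mathbb E[\xi^\top G\xi]$ vanish.

Apply (2) in period $u$ to $M=\operatorname{diag}(e_u)G\operatorname{diag}(e_u)$. This matrix has $M_{ii}\le b^2$ and $\operatorname{tr}M\le b^2\operatorname{tr}G$. Hence

$$
\mathbb E[\xi^\top G\xi]\le\mathbb E[c^\top Gc]+b^2\sum_{u\in[T]:\,|u-s|\le m}\Big(\mathbb E\operatorname{tr}G+g_u+\frac N{2T}\Big). \tag{10}
$$

For a deterministic projector $P$, Jensen's inequality gives $\mathbb E[\xi^\top P\xi]\ge c^\top Pc$.

**Step 3: Summation.** For each $J$, fix a deterministic projector $P_*^J$ of rank $r_J$. When (10) is summed over $s$ and $J$, each $g_u$ appears at most $2^m(2m+1)$ times. We also have

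$$
2m+1\le b,\qquad 1+2^m(2m+1)\le b .
$$

Combining (9) with Step 2 therefore gives

$$
\sum_s\mathbb E(Z_s^\top D_s)^2\le\sum_J\|(I-P_*^J)c^J\|_F^2+\frac{b^3N}2
+\sum_J\mathbb E\sum_s\Big\{(\xi_s^J)^\top(P_*^J-G_s^J)\xi_s^J+2b^3\operatorname{tr}G_s^J\Big\}.
$$

For each $J$, apply Lemma 2 to each of the $2m+1$ subsequences. Their lengths sum to $T$, so the inner sum over $s$ is at most

$$
r_Jb^3(6N\log T+4T)+\tfrac72b^3N .
$$

Let $P_*^J$ project onto the left singular vectors of $c^J$ with $\sigma_j^2(c^J)>b^3(6N\log T+4T)$. This proves the theorem.

**Proof of (4).** Let $\hat\tau^\circ$ and $\xi^\circ$ be computed from $Y^\circ$ under the realized assignments, and let $\bar\tau^\circ$ be the estimand for $Y^\circ$. Steps 1 and 2 apply to these quantities, since they use only fairness, (2) and the measurability of $G_s^J$.

Lemma 2 applies to the actual inputs $\xi$, whose entries differ from those of $\xi^\circ$ by at most $b\varepsilon$. Since $-I\preceq P_*^J-G_s^J\preceq I$, each of the $2^mT$ quadratic forms in Step 3 changes by at most $2b^2\varepsilon N$. This bounds the root mean square of $\hat\tau^\circ-\bar\tau^\circ$ by the first term of (4). Finally, $|\hat\tau-\hat\tau^\circ|\le2^{m+1}\varepsilon$ and $|\bar\tau-\bar\tau^\circ|\le2\varepsilon$. ∎

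## Appendix E: Proof of Lemma 1

**Step 1: A sign inequality.** Let $B$ be symmetric with zero diagonal, and let $\mu_1\ge\dots\ge\mu_k>0$ be its positive eigenvalues. We find $z\in\{-1,1\}^N$ with

$$
z^\top Bz\ge\mu_1+\dots+\mu_k. \tag{11}
$$

The existence of $z$ is Lemma 6 of Jiang et al. (2026). The existence of the fractional point $x_k$ below is a case of the theorem of Ball and Prodromou (2009). We include a proof because we need a polynomial-time construction.

Let $v_1,\dots,v_k$ be corresponding orthonormal eigenvectors, let $E_j=\operatorname{span}(v_1,\dots,v_j)$, and put $\mu_{k+1}=0$. Define the convex functions

$$
q_j(x)=\sum_{l<j}(\mu_l-\mu_j)(v_l^\top x)^2,\qquad1\le j\le k+1 .
$$

Starting from $x_0=0$, we construct points $x_j\in E_j\cap[-1,1]^N$. Each has at least $j$ coordinates equal to $\pm1$ and satisfies $q_j(x_j)\ge q_j(x_{j-1})$.

If $x_{j-1}$ already has $j$ such coordinates, keep it. Otherwise it has exactly $j-1$, and some nonzero $w\in E_j$ vanishes on all of them. The line through $x_{j-1}$ in direction $w$ meets the cube in a segment, and each endpoint has a further coordinate equal to $\pm1$. By convexity, one endpoint does not decrease $q_j$. Take it as $x_j$.

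For $x\in E_j$ we have $q_{j+1}(x)=q_j(x)+(\mu_j-\mu_{j+1})\|x\|^2$. Since $\|x_j\|^2\ge j$, induction gives

$$
x_k^\top Bx_k=q_{k+1}(x_k)\ge\sum_{j\le k}j(\mu_j-\mu_{j+1})=\sum_{j\le k}\mu_j .
$$

Because $B$ has zero diagonal, $x^\top Bx$ is affine in each coordinate. We can therefore round the coordinates of $x_k$ to signs, one at a time, without decreasing it. This proves (11).

**Step 2: The distribution.** We use greedy averaging, as in herding (Welling, 2009). Let $X=I-G+\operatorname{diag}(G_{11},\dots,G_{NN})$. This matrix is positive semidefinite with unit diagonal.

Given sign vectors $z_1,\dots,z_n$, put $B_n=\sum_{l\le n}(X-z_lz_l^\top)$, with $B_0=0$. This matrix has zero diagonal. Choose $z_{n+1}$ by (11) applied to $B_n$. Since $0\preceq I-G\preceq I$,

$$
z_{n+1}^\top B_nz_{n+1}\ge\operatorname{tr}\{B_n(I-G)\}=\operatorname{tr}(B_nX).
$$

It follows that

$$
\|B_{n+1}\|_F^2\le\|B_n\|_F^2+\|X-z_{n+1}z_{n+1}^\top\|_F^2\le\|B_n\|_F^2+2N^2 .
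$$

Stop at $n=8N^2T^2$. Let $Z$ be a uniformly chosen $z_l$, multiplied by an independent uniform sign. Then $\mathbb EZ=0$ and $\|\mathbb EZZ^\top-X\|_F\le1/(2T)$. For $M\succeq0$,

$$
\mathbb E[Z^\top MZ]\le\operatorname{tr}\{(I-G)M\}+\sum_iG_{ii}M_{ii}+\frac{\|M\|_F}{2T}.
$$

Since $\|M\|_F\le\operatorname{tr}M\le N\max_iM_{ii}$, this implies (2). ∎

## Appendix F: Proof of Lemma 2

We use a convex potential that is exponential below the threshold and nearly linear above it:

$$
\phi(u)=\begin{cases}\frac12e^u,&u\le0,\\[2pt]\frac12+u-\frac12\log(1+u),&u\ge0,\end{cases}
\qquad
p(u)=\phi'(u)=\begin{cases}\frac12e^u,&u\le0,\\[2pt]1-\frac1{2(1+u)},&u\ge0.\end{cases}
$$

Put $\omega=\min(p,1-p)$ and $g=p+\omega$. Then $g(u)=\min(1,e^u)\le2p(u)$. These functions act on symmetric matrices through their eigenvalues. The slow approach of $p$ to $1$ leaves room to pay for the rotation of large eigenvectors, while keeping $g\le1$.

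**Step 1: A scalar inequality.** We claim that for $u<v$,

$$
|\omega(v)-\omega(u)|\le p(v)-p(u)\le2\omega(v)(v-u). \tag{12}
$$

The first inequality holds because $p$ is increasing and $x\mapsto\min(x,1-x)$ is 1-Lipschitz. For the second there are three cases.

- If $v\le0$, then $p(v)-p(u)=\omega(v)(1-e^{u-v})\le\omega(v)(v-u)$.
- If $u\ge0$, then $p(v)-p(u)=\omega(v)(v-u)/(1+u)\le\omega(v)(v-u)$.
- If $u<0<v$, then $p(v)-p(0)=v\,\omega(v)\le\omega(v)(v-u)$, and
$$
p(0)-p(u)\le\tfrac12\min(1,|u|)\le\frac{v+|u|}{2(1+v)}=\omega(v)(v-u).
$$

**Step 2: A rank-one trace inequality.** We claim that for every symmetric $U$ and every vector $x$ with $\|x\|^2\le1/4$,

$$
\operatorname{tr}\phi(U+xx^\top)-\operatorname{tr}\phi(U)\le x^\top g(U)x. \tag{13}
$$

For $h\in[0,1]$, let $U_h=U+hxx^\top$, and put

$$
\alpha(h)=x^\top p(U_h)x,\qquad\beta(h)=x^\top\omega(U_h)x .
$$

Let $(u_j,v_j)$ and $(u_k',v_k')$ be orthonormal eigenpairs of $U$ and $U_h$. Multiplying $U_h-U=hxx^\top$ by these eigenvectors on the two sides gives

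$$
(u_k'-u_j)\,v_j^\top v_k'=h\,(x^\top v_j)(x^\top v_k').
$$

Hence, for any function $f$,

$$
x^\top\{f(U_h)-f(U)\}x=h\sum_{j,k:\,u_k'\ne u_j}\frac{f(u_k')-f(u_j)}{u_k'-u_j}\,(x^\top v_j)^2(x^\top v_k')^2 .
$$

For $f=p$ and for $f=\omega$, (12) bounds each ratio in absolute value by $2\{\omega(u_j)+\omega(u_k')\}$. Therefore both $|\alpha(h)-\alpha(0)|$ and $|\beta(h)-\beta(0)|$ are at most

$$
2h\|x\|^2\{\beta(0)+\beta(h)\}\le\frac h2\{\beta(0)+\beta(h)\}.
$$

The bound for $\beta$ implies $\beta(h)\le3\beta(0)$. The bound for $\alpha$ then implies $\alpha(h)\le\alpha(0)+2h\beta(0)$. Since $\frac d{dh}\operatorname{tr}\phi(U_h)=\alpha(h)$, integrating over $[0,1]$ bounds the left side of (13) by $\alpha(0)+\beta(0)=x^\top g(U)x$.

**Step 3: Growth of the potential.** Let $q=\min(N,T)$ and $\eta=\rho/T\le1$, and define

$$
\Phi(A,\theta)=a\sum_{j\le q}\phi\Big(\frac{\lambda_j(A)-\theta}a\Big).
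$$

Every $A_t$ has rank at most $q$, so the eigenvalues omitted from this sum are always zero.

Apply (13) with $U=(A_{t-1}-\theta_tI)/a$ and $x=\xi_t/\sqrt a$. The matrix $g(U)$ agrees with $G_t$ on the range of $A_{t-1}$. On the kernel it is multiplication by $e^{-\theta_t/a}\le\eta$. Since $\|\xi_t\|^2\le a/4$,

$$
\Phi(A_t,\theta_t)-\Phi(A_{t-1},\theta_t)\le\xi_t^\top G_t\xi_t+\frac{a\eta}4 .
$$

The threshold rises by $2\gamma$ in each round. By the convexity of $\phi$ and the bound $g\le2p$,

$$
\Phi(A_{t-1},\theta_t)-\Phi(A_{t-1},\theta_{t-1})\le-2\gamma\sum_{j\le q}p\Big(\frac{\lambda_j(A_{t-1})-\theta_t}a\Big)\le-\gamma\operatorname{tr}G_t .
$$

Initially, $\Phi(0,\theta_0)=aq\eta/2\le a\rho/2$. Summing over $t\le n\le T$ yields

$$
\Phi(A_n,\theta_n)\le\sum_{t=1}^n\{\xi_t^\top G_t\xi_t-\gamma\operatorname{tr}G_t\}+\tfrac34a\rho. \tag{14}
$$

**Step 4: Comparison with a projector.** For all real $u$,

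$$
\phi(u)\ge(1-\eta/2)u-\tfrac12\log(1/\eta).
$$

For $u<0$ the right side is negative. For $u\ge0$ the claim follows from $\log\{\eta(1+u)\}\le\eta(1+u)-1\le\eta u$.

Apply this bound to the largest $\min(r,q)$ eigenvalues of $A_n$, and use $\phi\ge0$ for the rest. Those eigenvalues sum to at least $\operatorname{tr}(PA_n)$, and to at most $\operatorname{tr}A_n\le Ta/4$. Hence

$$
\Phi(A_n,\theta_n)\ge\operatorname{tr}(PA_n)-\frac{a\rho}8-r\Big\{\theta_n+\frac a2\log(T/\rho)\Big\}.
$$

Combining this with (14) gives

$$
\sum_{t=1}^n\{\xi_t^\top(P-G_t)\xi_t+\gamma\operatorname{tr}G_t\}\le r\Big\{\frac{3a}2\log(T/\rho)+2\gamma n\Big\}+\frac78a\rho .
$$

Substituting $a=4Nb^2$ proves the lemma. ∎
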